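\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Equal-Split Power Allocation over Any Number of Slowly Varying Gilbert-Elliott Channels: A Reduction to Joint Replenishment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter splits its power equally over a freely chosen subset of $N$ independent Gilbert-Elliott channels, and learns the states of those channels only. We determine, to leading order in slow fading, the least throughput it must lose against a transmitter that knows every state. The transition probabilities may differ between channels. We assume positive correlation, good-state probabilities bounded away from zero, and a common rate table from a class that includes Shannon rates at any fixed signal-to-noise ratio per channel. Let $\varepsilon$ be the mean probability of a bad-to-good transition. The minimum loss is typically of order $\sqrt\varepsilon$ per channel and slot. We show that it equals the mean optimal cost of a deterministic inventory problem, joint replenishment, up to $O(\varepsilon^{2/3})$ per channel. An explicit policy loses at most $1.021$ times the minimum, plus $O(\varepsilon)$ per channel. For identical channels, a two-action policy with closed-form thresholds is within $O(\varepsilon)$ per channel of optimal. These errors are uniform in $N$. For many identical slow channels with Shannon rates, we also show that near-optimal policies must probe in bursts covering almost all bad channels, and that fixing the number of active channels can multiply the loss by an arbitrarily large factor.
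\end{abstract}

\section{Introduction}
Adapting transmit power to the channel conditions raises throughput, but the conditions must first be learned. When the only feedback is the acknowledgment of transmitted data, power has two uses. Concentrating it on channels known to be good gives a high rate now, while spreading it reveals which other channels have recovered.

We study this tradeoff for $N$ parallel two-state Markov channels. In each slot the transmitter picks any set of channels and divides its power equally among them. This is a partially observable Markov decision process (POMDP) with $2^N$ actions and an $N$-dimensional belief.

The two-channel problem was introduced in \cite{TMK}. In \cite{JTK}, Jiang, Tang and Krishnamachari add a penalty and an idle action, and describe the decision regions by thresholds that involve the unknown value function. They ask for closed-form boundaries, for non-identical channels, and for more than two channels. In \cite{LTK}, the model is extended to $N$ identical channels and the regions are described for $N=3$, again with implicit thresholds. More is known when the number of active channels is prescribed. The myopic policy is then optimal for identical positively correlated channels \cite{AL}, the Whittle index is explicit \cite{LZ}, and with one active channel a factor close to 2 is achievable for non-identical channels \cite{GMS}. These results do not say how many channels to use. In \cite{JL}, a square-root law for the cost of pilots is derived for Rayleigh fading, within the class of periodic pilot schemes.

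In this paper we connect the problem to inventory theory. Idle channels play the part of items, and powering them is placing an order. The cost of an order is concave in its size, because each further channel dilutes the power less. Unnoticed recoveries act as holding costs. Under assumptions (A1)--(A3) below, our contributions are: (1) an explicit lower bound on the loss of every adaptive policy (Theorem 1); (2) a policy that meets it within the factor $1.021$ for non-identical channels, and a closed-form threshold policy that meets it for identical ones, both up to $O(\varepsilon)$ per channel and slot (Theorems 2 and 3); (3) the exact leading term for non-identical channels (Theorem 4); (4) a proof that probing in bursts is necessary for many identical slow channels with Shannon rates (Theorem 5). This answers the three questions of \cite{JTK} to leading order in slow fading. The bounds hold for every $\varepsilon$ but are informative only when it is small. We do not find an exactly optimal policy at a fixed fading rate.

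For deterministic replenishment, our lower bound and the constant $1/(\sqrt2\ln2)$ come from the power-of-two theory of \cite{Roundy}, \cite{FQZ}, and a random base period is used in \cite{TB}. The tradeoff for one channel with a fixed price is solved in \cite{LZ}, \cite{GMS}. The new difficulty here is that the items and their costs are hidden and change at random, possibly in every slot when $N$ is large.

\section{Problem Formulation}
\subsection{Channel model}
Let $[N]=\{1,\dots,N\}$. In slot $t=1,2,\dots$ the set of good channels is $G_t$, its size is $g_t$, and its complement is $B_t$. The channels are independent Markov chains. Channel $i$ moves from bad to good with probability $u_i\in(0,1)$, and from good to bad with probability $d_i$. In the notation of \cite{JTK}, $u_i=\lambda_0$ and $d_i=1-\lambda_1$. It is good in slot 1 with probability $p_i$, and in steady state with probability $\pi_i=u_i/(u_i+d_i)$. Put
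\[
u(A)=\sum_{i\in A}u_i,\qquad U=u([N])=N\varepsilon,\qquad Q=\sum_i\sqrt{u_i}.
\]
By the Cauchy--Schwarz inequality, $Q^2\le NU$.

\subsection{Power allocation strategies and assumptions}
In slot $t$ the transmitter powers a set $S_t\subseteq[N]$, possibly empty. If $|S_t|=k$, it gains $R_k$ for each good channel in $S_t$ and pays $C_k$ for each bad one, as in \cite{LTK}. It then learns $S_t\cap G_t$. A policy may use all past feedback and an independent random seed. Let $F_k=kR_k$, $F_0=0$ and $h_g=F_{g+1}-F_g$. We fix $\eta,\theta\in(0,1)$ and assume the following.

\begin{itemize}
\item[(A1)] There are nonnegative measures $\mu,\nu$ on $(0,\infty)$ with $R_k=\int\frac{\mu(d\tau)}{k+\tau}$ and $C_k=\int\frac{\nu(d\tau)}{k+\tau}$ for all $k\ge1$. Also $C_k\le R_k$ for $k\le N$. We choose units so that $R_N=1$.
\item[(A2)] One more good channel is worth having: $h_g\ge\eta R_{g+1}$ for $0\le g<N$.
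\item[(A3)] For every $i$, $u_i+d_i\le1$, $\pi_i\ge\theta$ and $p_i\ge\theta$.
\end{itemize}

Point masses $\mu,\nu$ give every two-channel table allowed in \cite{JTK}, with $\eta=2-R_h/R_l$. Shannon rates $R_k\propto\ln(1+\rho N/k)$ arise when $\mu$ is uniform on $(0,\rho N)$. They satisfy (A2) for every $N$, with $\eta=1-\rho/((1+\rho)\ln(1+\rho))$.

Throughout Section III, $c$ denotes a constant that depends only on $\eta$ and $\theta$, and $x\lesssim y$ means $x\le cy$. We make no attempt to keep these constants small.

\subsection{Formulation of the POMDP as loss minimization}
A transmitter that knew $G_t$ would power exactly that set and earn $F_{g_t}$. The \emph{loss} $\ell_t$ is $F_{g_t}$ minus the actual reward. With $a=|S_t\cap G_t|$ and $b=|S_t\cap B_t|$,
\begin{equation}\label{loss}
\ell_t=F_{g_t}-F_a+K_a(b),\qquad K_a(b)=F_a-aR_{a+b}+bC_{a+b},\qquad K_a(0)=0.
\end{equation}
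We have $0\le\ell_t\le2N$. Actions do not affect $G_t$, so maximizing reward is the same as minimizing loss. For the stationary start $p_i=\pi_i$, let
\[
\bar\ell^*=\inf_{\text{policies}}\ \limsup_{n\to\infty}\frac1n\sum_{t\le n}\E\ell_t ,
\]
and let $G_\infty$ denote a random set with the stationary law.

\section{Structure of Near-Optimal Policies}
\subsection{Properties of the loss function}
Write $\kappa_g=K_g(1)$ and $\omega(g)=(N+1)/(g+1)$.

\begin{lemma}
Let $0\le g,g',b\le N$.
\begin{itemize}
\item[(a)] $K_g$ is nondecreasing and concave, and $h_g$ is positive and nonincreasing in $g$. Moreover $h_g\le\omega(g)$, $\kappa_g\le2\omega(g)$ and $K_g(b)\le2N$. If $g<N$, then $\kappa_g\le2h_g/\eta$.
\item[(b)] If $g'<g$, then $K_{g'}\ge(g'/g)K_g$.
\item[(c)] If $|g-g'|\le e$ and $\delta=\min\{1,2e/(g+1)\}$, then $h_{g'}\ge(1-\delta)h_g$, and $K_{g'}-(1-\delta)K_g$ is nondecreasing.
\item[(d)] If $0\le m\le\min\{g,g'\}$, then $|h_g-h_{g'}|\le2\omega(m)^2|g-g'|/N$ and $|K_g(b)-K_{g'}(b)|\le4\omega(m)^2b|g-g'|/N$.
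\end{itemize}
\end{lemma}
\begin{IEEEproof}
By (A1), for $b\ge1$,
\[
h_g=\int\frac{\tau\,\mu(d\tau)}{(g+\tau)(g+1+\tau)},\qquad
K_g(b)-K_g(b-1)=\int\frac{g\,\mu(d\tau)+(g+\tau)\,\nu(d\tau)}{(g+b-1+\tau)(g+b+\tau)}.
\]
This gives the monotonicity and concavity in (a). The bounds follow from (A2), the identity $h_g+\kappa_g=R_{g+1}+C_{g+1}$, and the inequalities $h_g\le R_{g+1}\le\omega(g)$ and $K_g(b)\le F_N+NC_N$.

Lowering $g$ to $g'$ does not decrease $h_g$, and multiplies each increment of $K_g$ by at least $g'/g\ge1-2(g-g')/(g+1)$. Raising $g$ by one multiplies both integrands by at least $g/(g+2)\ge1-2/(g+1)$. This proves (b) and (c). Applying (c) in both directions, with $K_g(b)\le b\kappa_g$, gives (d).
\end{IEEEproof}

We next divide the cost of probing among the bad channels. The shares below form Fujishige's lexicographically optimal base \cite{Fuj}, and the comparison argument is that of Topkis \cite{Topkis}.

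\begin{lemma}
To each $B\subseteq[N]$ and each nondecreasing concave $K$ with $K(0)=0$ one can assign shares $w_i=w_i(B,K)\ge0$, $i\in B$, such that for all $r\ge0$
\begin{equation}\label{shares}
\min_{A\subseteq B}\,[K(|A|)+r\,u(B\setminus A)]=\sum_{i\in B}\min\{w_i,ru_i\}.
\end{equation}
They have the following properties.
\begin{itemize}
\item[(a)] Enlarging $B$ does not increase any share.
\item[(b)] $\sum_{i\in A}w_i\le K(|A|)$ for $A\subseteq B$, with equality for $A=B$.
\item[(c)] If $\lambda\ge0$ and $K'-\lambda K$ is nondecreasing, then $w_i(B,K')\ge\lambda w_i(B,K)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
The function $\phi(A)=K(|A|)-ru(A)$ is submodular. Let $\phi'$ be defined from $K',r'$, where $r'\ge r$ and $K-K'$ is nondecreasing. Let $A$ minimize $\phi$ over subsets of $B$, and let $A'$ minimize $\phi'$ over subsets of $B'\supseteq B$. Then
\[
\phi'(A\cup A')-\phi'(A')\le\phi'(A)-\phi'(A\cap A')\le\phi(A)-\phi(A\cap A')\le0,
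\]
so $A\cup A'$ also minimizes $\phi'$. Hence $\phi$ has a largest minimizer $A(r)$. It grows with $r$ and $B$, and shrinks when a nondecreasing function is added to $K$. Put $w_i=u_i\inf\{r\ge0:i\in A(r)\}$. This gives (a), and also (c), since scaling $K$ scales the shares.

The left side of (\ref{shares}) is piecewise linear in $r$ and vanishes at $r=0$. Away from its breakpoints its slope is $u(B\setminus A(r))$, so integration gives (\ref{shares}). Letting $r\to\infty$ gives the equality in (b). The inequality follows from (a) and the equality for the ground set $A$.
\end{IEEEproof}

To compute the shares, number the channels of $B$ by decreasing $u_i$. The ratios $w_j/u_j$ are the successive slopes of the lower convex hull of the points $(u_1+\dots+u_j,K(j))$, $0\le j\le|B|$.

\begin{definition}
For $G\subseteq[N]$ with $|G|=g$, put $w_i(G)=w_i([N]\setminus G,K_g)$ and
\[
\Lambda(G)=\sum_{i\notin G}\sqrt{2h_gu_iw_i(G)}.
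\]
\end{definition}

Lemma 1(a) gives $\Lambda(G)\le2\omega(g)Q$. If every $u_i$ equals $u$, the shares are equal by symmetry, and
\begin{equation}\label{equal}
\Lambda(G)=\sqrt{2uh_g(N-g)K_g(N-g)}.
\end{equation}
Multiplying all transition probabilities by $\lambda$ multiplies $\varepsilon$ by $\lambda$, but $\E\Lambda(G_\infty)$ only by $\sqrt\lambda$. In this sense the errors below are of lower order.

\subsection{Properties of the channel process}
Put $n_i=\lceil\sqrt{8/(\eta u_i)}\,\rceil$, so that $u_in_i^2\lesssim1$. Set $G_t=G_1$ for $t<1$. Call channel $i$ \emph{settled} at $t$ if it is good in all slots $t-n_i,\dots,t$. Let $m_t$ be the number of settled channels, and let $D_t$ consist of the unsettled channels in $G_{t-1}\cup G_t$. Define
\[
\omega_t=\omega(m_t),\qquad f_t=|G_{t-1}\triangle G_t|,\qquad \sigma_t=m_t/g_t\quad(\sigma_t=1\text{ if }g_t=0).
\]
None of these depends on the policy.

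\begin{lemma}
\begin{itemize}
\item[(a)] Let $m$ be a sum of indicators, one determined by each channel, with $\E m\gtrsim N$. Then $\E[\omega(m)^2\one_{\mathcal E}]\lesssim\Pr(\mathcal E)$ for every event $\mathcal E$ determined by a single channel. This applies to $m=m_t$.
\item[(b)] $\E\omega_t^2\lesssim1$, $\ \E[\omega_t^2\one_{i\in D_t}]\lesssim\sqrt{u_i}$, and $\E[\omega_t^2(f_t+f_{t+1})]\lesssim U$.
\item[(c)] $1-\sigma_t\le2\omega_t|D_t|/N$. If $e$ channels change state at least once between slots $s$ and $t\ge s$, then $\sigma_t\ge\sigma_s-2e/(g_s+1)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
The Chernoff bound $\Pr(m\le\E m/2)\le\exp(-\E m/8)$ gives $\E\omega(m)^2\lesssim1$. Removing one channel from the sum increases $\omega(m)$ by a factor of at most 2, and makes it independent of that channel. This proves the inequality in (a).

By (A3), channel $i$ is good in every slot with probability at least $\theta$. Also $1-d_i\ge\theta$ and $d_i\le u_i/\theta$. So it is settled with probability at least $\theta(1-d_i)^{n_i}\ge\theta\exp(-n_id_i/\theta)\gtrsim1$, and (a) applies to $m_t$.

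Channel $i$ changes state at a given step with probability at most $u_i/\theta$. Membership in $D_t$ requires a change in the last $n_i$ steps. This gives (b).

The first claim in (c) follows from $g_t-m_t\le|D_t|$. The second is immediate if $g_s=0$ or $g_t=0$. Otherwise, let $e_1$ of the $e$ channels lie in $G_s$. A settled channel stays settled until it changes state, so $\sigma_t\ge(m_s-e_1)/(g_s+e-e_1)\ge\sigma_s-e/g_s$.
\end{IEEEproof}

\subsection{A lower bound for every policy}
Fix a policy. Let $z_i(0)=0$, and let $z_i(t)$ equal $0$ if $i\in G_t$, $1$ if $i\in S_t\cap B_t$, and $z_i(t-1)+1$ otherwise. Define
\[
Y_t=\sigma_tK_{g_t}(|S_t\cap B_t|)+h_{g_t}\sum_{i\in B_t}u_i\min\{z_i(t)-1,n_i\}.
\]
This is an ordering cost plus a holding cost. The next lemma moves the cost of missed recoveries onto the sample paths on which no recovery occurred.

\begin{lemma}
$\E\ell_t\ge\E Y_t-cU$.
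\end{lemma}
\begin{IEEEproof}
For $1\le j\le n_i$, let $\mathcal E_{ij}$ be the event that channel $i$ is bad in slot $t-j$, and is good and unpowered in slots $t-j+1,\dots,t$. For fixed $i$ these events are disjoint. Let $Z$ count the channels for which one of them occurs. Such channels are good, unpowered and unsettled, so $g_t-Z$ is at least $|S_t\cap G_t|$ and at least $m_t$. By (A1), the reward $aR_{a+b}-bC_{a+b}$ is nondecreasing in $a$. We may therefore replace $a$ by $g_t-Z$ in (\ref{loss}) to get a lower bound. Lemma 1(a),(b) then gives
\[
\ell_t\ge Zh_{g_t-1}+\sigma_tK_{g_t}(|S_t\cap B_t|),
\]
where the first term is zero if $Z=0$.

Now fix the random seed and the paths of all channels other than $i$. The event $z_i(t)-1\ge j$ says that $i$ is bad in slots $t-j,\dots,t$ and unpowered in the last $j$ of them. Change these last $j$ states to good. None of them was observed, so no action up to slot $t$ changes. This is a bijection onto $\mathcal E_{ij}$. It raises $g_t$ by one, and multiplies the probability of the path by
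\[
u_i(1-d_i)^{j-1}/(1-u_i)^j\ge u_i(1-n_id_i).
\]
Summing over $i$ and $j$,
\[
\E[Zh_{g_t-1}]\ge\E\Big[h_{g_t}\sum_{i\in B_t}u_i\min\{z_i(t)-1,n_i\}\Big]-\E[h_{g_t}]\sum_iu_in_i^2d_i .
\]
The last term is $O(U)$.
\end{IEEEproof}

By Lemma 2(b), the following slack is nonnegative:
\[
\Delta_t=\sigma_t\Big[K_{g_t}(|S_t\cap B_t|)-\sum_{i\in S_t\cap B_t}w_i(G_t)\Big].
\]

\begin{theorem}
Under (A1)--(A3), every policy satisfies, for every $n$,
\[
\sum_{t\le n}\E\ell_t\ \ge\ \sum_{t\le n}\E[\Lambda(G_t)+\Delta_t]-cN(1+n\varepsilon).
\]
\end{theorem}
\begin{IEEEproof}
\emph{One channel.} Define
\[
\psi_i(w,h,z)=w-\big(\sqrt w-z\sqrt{hu_i/2}\big)_+^2 .
\]
This function lies in $[0,w]$ and vanishes at $z=0$. It is nondecreasing in $w$ and $h$, 1-Lipschitz in $w$, and homogeneous of degree one in $(w,h)$. With $T=\sqrt{2w/(hu_i)}$, it equals $\frac{hu_i}2[T^2-(T-z)_+^2]$. We claim that if $i\in B_t$ and $T\le n_i$, then
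\begin{multline}\label{one}
w\one_{i\in S_t}+hu_i\min\{z_i(t)-1,n_i\}+\psi_i(w,h,z_i(t))-\psi_i(w,h,z_i(t-1))\\
\ge hu_i(T-\tfrac12)=\sqrt{2hu_iw}-hu_i/2 .
\end{multline}
Suppose $i\notin S_t$, and put $y=(T-z_i(t-1))_+$. The minimum is at least $T-y$, and $\psi_i$ increases by $\frac{hu_i}2[y^2-(y-1)_+^2]\ge hu_i(y-\frac12)$. If instead $i\in S_t$, use $\psi_i\le w$ and $\psi_i(w,h,1)\ge hu_i(T-\frac12)$. This proves (\ref{one}).

\emph{All channels.} Apply (\ref{one}) with $w=\sigma_tw_i(G_t)$ and $h=h_{g_t}$. Here $T\le n_i$, because $w\le\kappa_{g_t}\le2h/\eta$. With these parameters, let $\Psi_t=\sum_{i\in B_t}\psi_i(w,h,z_i(t))$, and let $\Psi_t^-$ be the same sum with $z_i(t-1)$ in place of $z_i(t)$. Since $\sqrt{\sigma_t}\ge\sigma_t$,
\begin{equation}\label{drift}
Y_t+\Psi_t-\Psi_t^-\ge\sigma_t\Lambda(G_t)+\Delta_t-h_{g_t}U/2 .
\end{equation}

\emph{Changes of state.} We show that
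\begin{equation}\label{jump}
\Psi_{t-1}-\Psi_t^-\le14\,\omega_{t-1}f_t .
\end{equation}
Use unprimed symbols for slot $t-1$ and primed ones for slot $t$. Put $\delta=\min\{1,2f_t/(g+1)\}$ and $\tilde w_i=w_i(B\cup B',K_g)$. By Lemma 2(a),(b), we have $\tilde w_i\le w_i$ on $B$, and
\[
\sum_{i\in B}(w_i-\tilde w_i)\le\sum_{i\in B'\setminus B}\tilde w_i\le\kappa_g|B'\setminus B| .
\]
For $i\in B\cap B'$, Lemmas 1(c), 2 and 3(c) give $w_i'\ge(1-\delta)\tilde w_i$, $h'\ge(1-\delta)h$ and $\sigma'\ge\sigma-\delta$. By the properties of $\psi_i$, the term of channel $i$ falls by at most $3\delta w_i+w_i-\tilde w_i$. Each channel in $B\setminus B'$ removes a term of size at most $\kappa_g$. The total fall is at most $3\delta K_g(|B|)+\kappa_gf_t$, and Lemma 1(a) gives (\ref{jump}).

Now sum (\ref{drift}) over $t$, using (\ref{jump}), $\Psi_1^-=0$ and $\Psi_n\le2N$. By Lemma 3, both $\E[\omega_{t-1}f_t]$ and $\E[h_{g_t}]U$ are $O(U)$, and
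\[
\E[(1-\sigma_t)\Lambda(G_t)]\lesssim\E[\omega_t^2|D_t|]\,Q/N\lesssim Q^2/N\le U .
\]
Lemma 4 completes the proof.
\end{IEEEproof}

\subsection{Two explicit policies}
For $t\ge2$, let $\hat G_t=S_{t-1}\cap G_{t-1}$ be the set just acknowledged, with size $\hat g_t$ and complement $\hat B_t$.

\begin{definition}
A policy is \emph{regular} if $S_1=[N]$, $S_t\supseteq\hat G_t$ for $t\ge2$, and each channel $i$ is powered at least once in any $n_i$ consecutive slots.
\end{definition}

Under a regular policy, a channel settled at $t\ge2$ belongs to $\hat G_t$ and $\hat G_{t+1}$. Hence $\hat g_t,\hat g_{t+1}\ge m_t$ and $\hat G_t\triangle G_t\subseteq D_t$. Let $x_i(t)<n_i$ be the time since channel $i$ was last powered, with $x_i(t)=0$ for $i\in S_t$. Put
\[
X_t=K_{\hat g_t}(|S_t\setminus\hat G_t|)+h_{\hat g_t}\sum_iu_ix_i(t),\qquad
\Phi(g)=\sum_{0\le j<g}\omega(j)^2,\qquad v_t=|\Phi(\hat g_{t+1})-\Phi(\hat g_t)| .
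\]
By Lemma 1(d), applied one unit step at a time, $Nh_g$ and $K_g(b)$ change by $O(v_t)$ when $g$ moves from $\hat g_t$ to $\hat g_{t+1}$.

\begin{lemma}
For a regular policy,
\[
\sum_{t=2}^n\E v_t\lesssim N+nU,\qquad \sum_{t=1}^n\E\ell_t\le\sum_{t=2}^n\E X_t+c(N+nU).
\]
\end{lemma}
\begin{IEEEproof}
An acknowledged channel is dropped only when it turns bad, so $\Phi(\hat g_t)-\Phi(\hat g_{t+1})\le\omega_t^2f_t$. The total variation of a sequence is twice its total decrease plus its net increase. Since $\hat g_2=m_1$, we get $\sum v_t\le2\sum\omega_t^2f_t+N\omega_1^2$. Lemma 3(b) gives the first claim.

Next, $\ell_1\le2N$. For $t\ge2$ put $a=\hat g_{t+1}$. Since $|S_t\cap B_t|\le|S_t\setminus\hat G_t|+f_t$,
\[
\ell_t\le K_a(|S_t\setminus\hat G_t|)+2\omega_tf_t+h_a|G_t\setminus S_t| .
\]
Condition on the seed and the feedback through slot $t$, which determine $a$. An unpowered channel was bad when last seen, so it is now good with probability at most $u_ix_i(t)$. As $\sum_iu_ix_i(t)\lesssim N$, replacing $a$ by $\hat g_t$ then costs $O(v_t)$.
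\end{IEEEproof}

For $W\ge0$ define
\begin{equation}\label{M}
M(B,g,W)=\min_{A\subseteq B}\,[K_g(|A|)+h_gW\,u(B\setminus A)] .
\end{equation}

\begin{lemma}
For a regular policy, $t\ge2$ and $W\ge0$,
\begin{equation}\label{swap}
M(\hat B_t,\hat g_t,W)\le M(B_t,g_t,W)+c\,\omega_t^2\sum_i\Big(\frac{|D_t|}N+\one_{i\in D_t}\Big)\min\{1,u_iW\}.
\end{equation}
Consequently $\E\Lambda(\hat G_t)\le\E\Lambda(G_t)+cU$.
\end{lemma}
\begin{IEEEproof}
$M$ is nondecreasing and subadditive in $B$, and $M(\{i\},g,W)\le2\omega(g)\min\{1,u_iW\}$. By Lemma 1(c), replacing $\hat g_t$ by $g_t$ lowers $M(\hat B_t,\cdot,W)$ by at most the fraction $2\omega_t|D_t|/N$. Together with $\hat B_t\subseteq B_t\cup D_t$, this gives (\ref{swap}).

Put $W=y^2$ and integrate (\ref{swap}) against $dy/(\sqrt2y^2)$. By (\ref{shares}) and the identity
\begin{equation}\label{int}
\int_0^\infty\min\{w,xy^2\}\frac{dy}{y^2}=2\sqrt{wx},
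\end{equation}
the two values of $M$ become $\Lambda(\hat G_t)$ and $\Lambda(G_t)$. By Lemma 3(b), the error has expectation $O(Q^2/N+U)=O(U)$.
\end{IEEEproof}

A power-of-two schedule would have to be rebuilt whenever $\hat G_t$ changes, and rounding makes it unstable. We avoid schedules by using a fixed random sequence of exploration bonuses.

Choose $\xi$ uniformly in $[0,1)$ and put $y_j=2^{j+\xi}$ for $j\in\mathbb Z$. Let $\Gamma_0$ be a uniformly shifted grid of spacing $y_0$ on the real line. For $j\ge0$, form $\Gamma_{j+1}$ by keeping every second point of $\Gamma_j$, with the parity chosen by a fair coin. For $j\le0$, form $\Gamma_{j-1}$ by adding midpoints to $\Gamma_j$. Almost surely, a bounded interval misses $\Gamma_j$ for all large $j$. Give each point of $\Gamma_j\setminus\Gamma_{j+1}$ the mass $y_j^2$, and let $W_t$ be the total mass in $(t-1,t]$. Put
\[
\gamma=\frac1{\sqrt2\ln2}<1.021 .
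\]

\begin{lemma}
Any $x\ge1$ consecutive terms of $(W_t)$ have sum at least $x^2/2$ and maximum greater than $x^2/4$. For $w,r\ge0$, $\ \E\min\{w,rW_t\}\le\gamma\sqrt{2wr}$.
\end{lemma}
\begin{IEEEproof}
Let $I$ be a half-open interval of length $x$, and choose $j$ with $y_j\le x<2y_j$. Then $I$ contains a point of $\Gamma_j$, whose mass exceeds $x^2/4$. Since $y_k^2=\frac34\sum_{l\le k}y_l^2$, the mass of $I$ is
\[
\frac34\sum_ly_l^2\,|\Gamma_l\cap I|\ \ge\ \frac34\sum_{l\le j}(xy_l-y_l^2)=\frac32xy_j-y_j^2\ \ge\ \frac{x^2}2 .
\]
The last step is $(x-y_j)(x-2y_j)\le0$.

Given $\xi$, the points of mass $y_j^2$ have intensity $1/(2y_j)$. By subadditivity of $\min\{w,\cdot\}$ and (\ref{int}),
\[
\E\min\{w,rW_t\}\le\E\sum_j\frac{\min\{w,ry_j^2\}}{2y_j}=\frac1{2\ln2}\int_0^\infty\min\{w,ry^2\}\frac{dy}{y^2}=\gamma\sqrt{2wr}.
\]
\end{IEEEproof}

\emph{Clock policy}: take $S_1=[N]$. For $t\ge2$ take $S_t=\hat G_t\cup A_t$, where $A_t$ attains $M(\hat B_t,\hat g_t,W_t)$ in (\ref{M}). An optimal $A_t$ consists of the channels of $\hat B_t$ with the largest $u_i$, so one pass through a presorted list finds it.

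\begin{theorem}
Under (A1)--(A3), the clock policy satisfies, for every $n$,
\[
\sum_{t\le n}\E\ell_t\ \le\ \gamma\sum_{t\le n}\E\Lambda(G_t)+cN(1+n\varepsilon).
\]
\end{theorem}
\begin{IEEEproof}
If $i\in\hat B_t$ and $W_t>2/(\eta u_i)$, then $h_{\hat g_t}u_iW_t>\kappa_{\hat g_t}$, so $i\in A_t$. By Lemma 7, such a value of $W_t$ occurs in any $n_i$ consecutive slots. Thus the policy is regular. By its definition,
\[
X_t\le M(\hat B_t,\hat g_t,W_t)+\omega_tU/2+\sum_{i\notin S_t}h_{\hat g_t}u_i\big(x_i(t)-\tfrac12-W_t\big).
\]
Consider a maximal run of $x<n_i$ slots, up to time $n$, in which $i$ is unpowered. On this run the numbers $x_i(t)-\frac12$ sum to $x^2/2$, and the numbers $W_t$ sum to at least $x^2/2$. The run therefore contributes at most
\[
(\max h_{\hat g_t}-\min h_{\hat g_t})\,u_ix^2/2\ \lesssim\ \frac1N\sum_{t\text{ in the run}}v_t
\]
to the last sum. All runs of all channels contribute $O(\sum_tv_t)$.

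Finally, $W_t$ is independent of the channel process. So (\ref{swap}), (\ref{shares}) and Lemmas 3(b) and 7 give $\E M(\hat B_t,\hat g_t,W_t)\le\gamma\E\Lambda(G_t)+cU$. Lemma 5 completes the proof.
\end{IEEEproof}

When every $u_i$ equals $u$, the factor $\gamma$ can be removed and two actions suffice. Put $T_N=0$ and
\begin{equation}\label{T}
T_g=\sqrt{\frac{2\,[F_g-gR_N+(N-g)C_N]}{u\,(N-g)(F_{g+1}-F_g)}},\qquad 0\le g<N .
\end{equation}

\emph{Threshold policy}: slot 1 is a \emph{sounding}, meaning the balanced action $S_t=[N]$. Slot $t\ge2$ is a sounding if the time since the last one is at least $T_{\hat g_t}$. Otherwise the transmitter bets on the acknowledged channels, $S_t=\hat G_t$.

For two channels, in the notation of \cite{JTK}, the thresholds are
\[
T_0=\sqrt{\frac{2C_l}{\lambda_0R_h}},\qquad T_1=\sqrt{\frac{2(R_h-R_l+C_l)}{\lambda_0(2R_l-R_h)}} .
\]

\begin{theorem}
Under (A1)--(A3), if every $u_i$ equals $u$, the threshold policy satisfies, for every $n$,
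\[
\sum_{t\le n}\E\ell_t\ \le\ \sum_{t\le n}\E\Lambda(G_t)+cN(1+nu).
\]
\end{theorem}
\begin{IEEEproof}
The policy is regular, because $T_g^2\le4/(\eta u)$. Put $k_t=K_{\hat g_t}(N-\hat g_t)$ and $q_t=uh_{\hat g_t}(N-\hat g_t)$. By (\ref{equal}), $\Lambda(\hat G_t)=\sqrt{2k_tq_t}$. At time $x$ after the last sounding, the policy sounds exactly when $q_tx^2\ge2k_t$.

Consider the $x$ slots after one sounding, up to and including the next. Let $k^-,k^+$ and $q^-,q^+$ be the least and greatest values of $k_t$ and $q_t$ in this cycle. Then
\[
\sum X_t\le k^++q^+x^2/2,\qquad
\sum\Lambda(\hat G_t)\ge x\sqrt{2k^-q^-}\ge2\min\{k^-,q^-x^2/2\}.
\]
The sounding rule gives $q^+x^2\ge2k^-$ and $q^-(x-1)^2\le2k^+$. Hence
\[
|k^--q^-x^2/2|\le(k^+-k^-)+(q^+-q^-)x^2/2+q^-x,
\]
and therefore
\[
\sum\big(X_t-\Lambda(\hat G_t)\big)\le2(k^+-k^-)+(q^+-q^-)x^2+q^-x\lesssim\sum(v_t+\omega_tU).
\]
Here we used $ux^2\lesssim1$ and the fact that, by Lemma 1, $k_t$ and $q_t/u$ change by $O(v_t)$ per slot.

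An unfinished last cycle of $x$ slots has $q^-x^2\le2k^+\le4N$. Its cost is at most $q^+x^2\lesssim N+\sum v_t$. Summing over cycles and applying Lemmas 5 and 6 proves the theorem.
\end{IEEEproof}

Let $V(\mathbf p)$ be the optimal discounted reward, with discount factor $\beta<1$ and initial belief $\mathbf p=(p_1,\dots,p_N)$. Multiplying the bounds of Theorems 1--3 by $(1-\beta)\beta^{n-1}$ and summing over $n$ gives the first statement below. Dividing them by $n$ gives the second.

\begin{corollary}
Under (A1)--(A3), with $e_\beta=cN(1+\varepsilon/(1-\beta))$,
\[
\sum_{t\ge1}\beta^{t-1}\E[F_{g_t}-\gamma\Lambda(G_t)]-e_\beta\ \le\ V(\mathbf p)\ \le\ \sum_{t\ge1}\beta^{t-1}\E[F_{g_t}-\Lambda(G_t)]+e_\beta ,
\]
\[
\E\Lambda(G_\infty)-cN\varepsilon\ \le\ \bar\ell^*\ \le\ \gamma\,\E\Lambda(G_\infty)+cN\varepsilon .
\]
If all $u_i$ are equal, $\gamma$ may be replaced by 1.
\end{corollary}

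\subsection{The exact leading term for non-identical channels}
\begin{definition}
A \emph{schedule} of length $L$ on $B$ is a sequence of orders $A_1,\dots,A_L\subseteq B$. Let $x_i(0)=0$, and let $x_i(j)$ be $0$ if $i\in A_j$ and $x_i(j-1)+1$ otherwise. The \emph{joint replenishment} costs are
\[
J_L(B,g)=\min_{A_1,\dots,A_L}\sum_{j=1}^L\Big[K_g(|A_j|)+h_g\sum_{i\in B}u_ix_i(j)\Big],\qquad
J(G)=\lim_{L\to\infty}\frac{J_L([N]\setminus G,|G|)}L .
\]
\end{definition}

This problem involves no randomness and no hidden state.

\begin{lemma}
Let $|B|+g\le N$.
\begin{itemize}
\item[(a)] The limit exists, and $0\le LJ(G)-J_L([N]\setminus G,|G|)\le2N$.
\item[(b)] $J_L$ is subadditive in $B$, and $J_L(\{i\},g)\lesssim L\omega(g)\sqrt{u_i}$.
\item[(c)] Optimal schedules keep $x_i(j)<n_i$. Replacing $x_i(j)$ by $\min\{x_i(j),n_i\}$ in the objective does not change $J_L$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
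Cutting a schedule in two gives $J_L+J_{L'}\le J_{L+L'}$. Concatenating two schedules, with all items ordered in slot $L$, gives $J_{L+L'}\le J_L+J_{L'}+2N$. Fekete's lemma yields (a). For (b), take unions of orders, and order a single item at the multiples of $n_i$.

For (c), suppose $x_i$ reaches $n_i$. Order $i$ in the slot of that run where $x_i=\lceil n_i/2\rceil$. This costs at most $\kappa_g$. Under either objective it saves more than $h_gu_in_i^2/4\ge\kappa_g$, so the schedule was not optimal.
\end{IEEEproof}

\begin{theorem}
Under (A1)--(A3),
\[
\big|\bar\ell^*-\E J(G_\infty)\big|\le cN\varepsilon^{2/3}.
\]
\end{theorem}
\begin{IEEEproof}
Take $L=\lceil\varepsilon^{-2/3}\rceil$. We prove both bounds with error $O(N/L+\sqrt L\,U)=O(N\varepsilon^{2/3})$. For a block of slots $s+1,\dots,s+L$, let $I$ be the set of channels that change state between $s$ and $s+L$, and let $e=|I|$. Then
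\begin{equation}\label{flip}
\Pr(i\in I)\lesssim\min\{1,Lu_i\}\le\sqrt{Lu_i}.
\end{equation}

\emph{Lower bound.} Put $\delta=\min\{1,2e/(g_s+1)\}$. On each sample path, the sets $S_{s+j}\cap(B_s\setminus I)$ form a schedule on $B_s\setminus I$, with $x_i(j)\le z_i(s+j)-1$. By Lemmas 1(c), 3(c) and 8,
\begin{align*}
\sum_{t=s+1}^{s+L}Y_t&\ge(\sigma_s-2\delta)\,J_L(B_s\setminus I,g_s)\\
&\ge LJ(G_s)-2N-cL\omega_s^2\Big(\sum_{i\in I}\sqrt{u_i}+\frac{|D_s|+e}N\,Q\Big).
\end{align*}
By Lemma 3 and (\ref{flip}), the last term has expectation $O(L^{3/2}U)$. Sum over consecutive blocks and apply Lemma 4.

\emph{Upper bound.} We may assume $L\varepsilon\le\theta/2$, since otherwise $\varepsilon\gtrsim1$ and $\bar\ell^*\le2N$ suffices. Before each block, in slot $s$, power all channels. This loses at most $2N$ and reveals $G_s$.

Take a schedule $(A_j)$ attaining $J_L(B_s,g_s)$, with ages $x_i(j)$. Going forward in time, delete any order of an item that comes less than $\sqrt L$ slots after its previous retained order or after slot $s$. The resulting schedule $(A_j')$ has ages at most $x_i(j)+\sqrt L$, and $\sum_j|A_j'|\le N\sqrt L$. In slot $t=s+j$, power $\hat G_t$, $A_j'$, and every $i\in G_s$ for which $n_i$ divides $j$.

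Let $m=|G_s\setminus I|$. Then $\E m\ge\sum_i\pi_i(1-Ld_i)\ge\theta N-LU\ge\theta N/2$, so Lemma 3(a) applies to $m$. Throughout the block, $a=|S_t\cap G_t|$ satisfies $a\ge m$ and $|a-g_s|\le e$. By (\ref{loss}),
\[
\ell_t\le K_a(|S_t\cap B_t|)+h_m|G_t\setminus S_t| .
\]
A powered bad channel lies in $A_j'$, or lies in $G_s\cap I$ with $n_i$ dividing $j$, or has just turned bad. By Lemma 1, the first terms sum over the block to at most
\[
\sum_jK_{g_s}(|A_j|)+c\,\omega(m)^2\Big(e\sqrt L+L\sum_{i\in I}\sqrt{u_i}+\sum_tf_t\Big).
\]
By (\ref{flip}), the error has expectation $O(L^{3/2}U)$.

A channel in $G_t\setminus S_t$ must have turned good since its last scheduled use. If $i\in G_s$, it must also have failed earlier in the block. This event has probability at most $n_iu_i\min\{1,Ld_i\}\lesssim\sqrt L\,u_i$, so these channels cost $O(\sqrt L\,U)$ per slot.

If $i\in B_s$, then given $G_s$, a recovery since the last scheduled use has probability at most $u_i(x_i(j)+\sqrt L)$ and is independent of $m$. Also $h_m\le h_{g_s}+2\omega(m)^2e/N$, and $\sum_iu_ix_i(j)\lesssim Q$ by Lemma 8(c). So these channels cost at most
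\[
\E\Big[h_{g_s}\sum_{i\in B_s}u_ix_i(j)\Big]+c\sqrt L\,U+cL\varepsilon\,(Q+\sqrt L\,U)
\]
in slot $s+j$. Since $L\varepsilon\le1$ and $Q\le N\sqrt\varepsilon$, the error is again $O(\sqrt L\,U)$.

By Lemma 8(a), the $L+1$ slots together lose at most $2N+L\,\E J(G_\infty)+cL^{3/2}U$ in expectation. Repeating the construction proves the upper bound.
\end{IEEEproof}

\section{Evaluation for Shannon Rates}
We now take identical channels in steady state, with $u_i=u$, $\pi_i=\pi\in(0,1)$ and $u\le\pi$. There is no penalty, and $R_k=R(k/N)$ with $R(x)=\ln(1+\rho/x)$. In this section constants may depend on $\pi$ and $\rho$. Put
\[
\kappa=\frac\rho{\pi+\rho},\qquad h=R(\pi)-\kappa,\qquad \bar K=\pi\,(R(\pi)-R(1)),\qquad b_t=|S_t\cap B_t| .
\]
Let $\bar\ell_{\rm fix}$ be the least long-run loss among policies that keep $|S_t|$ equal to a fixed number, chosen as well as possible. This class contains the myopic and Whittle policies of \cite{AL}, \cite{LZ}.

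\begin{theorem}
In this setting the following hold.
\begin{itemize}
\item[(a)] $\limsup_{N\to\infty}\big|\bar\ell^*/N-\sqrt{2(1-\pi)h\bar Ku}\,\big|\le cu$.
\item[(b)] $\liminf_{N\to\infty}\bar\ell_{\rm fix}/N\ge(1-\pi)\sqrt{2h\kappa u}-cu$.
\item[(c)] Let $u$ be small enough and $N\ge c\ln(1/u)$. Every policy with long-run loss at most $\bar\ell^*+Nu$ satisfies, for all large $n$,
\[
\sum_{t\le n}\E\big[b_t\,|B_t\setminus S_t|\big]\le cN\sqrt u\,\sum_{t\le n}\E b_t .
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
(a) As $g/N\to\pi$, we have $h_g\to h$ and $K_g(N-g)/N\to\bar K$. The variables $\Lambda(G_\infty)/N$ have bounded second moments by Lemma 3. So (\ref{equal}), the law of large numbers and Corollary 1 give the claim.

(b) Let $y$ and $b$ be the averages over $n$ slots of $\E|G_t\setminus S_t|/N$ and $\E b_t/N$. For any fixed $h',w'>0$ and any policy,
\begin{equation}\label{price}
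h'y+w'b\ge(1-\pi)\sqrt{2h'w'u}-O(u+1/n),
\end{equation}
where the constant may also depend on $h',w'$. To see this, replace $n_i$ by $n'=\lceil\sqrt{2w'/(h'u)}\,\rceil$. The bijection in Lemma 4 gives
\[
\Pr(i\in G_t\setminus S_t)\ge u\,\E[\one_{i\in B_t}\min\{z_i(t)-1,n'\}]-O(u).
\]
Now sum (\ref{one}), with the constant parameters $w',h'$, over the slots in which $i$ is bad. The potential telescopes, apart from at most $w'$ at each recovery and at the end. This proves (\ref{price}).

If $|S_t|$ is fixed, it equals $N(\pi-y+b)$. Also $\E F_{g_t}/N\to\pi R(\pi)$. The average loss per channel is therefore $\varphi(y,b)+o(1)$ as $N\to\infty$, uniformly over these policies, where
\[
\varphi(y,b)=\pi R(\pi)-(\pi-y)R(\pi-y+b).
\]
This function is nondecreasing in both arguments, and equals $hy+\kappa b+O(y^2+b^2)$ near the origin. We may assume that $u$ is small and $n$ is large. Apply (\ref{price}) with $h'=h$ and $w'=\kappa$, and scale $(y,b)$ down until equality holds. This gives (b).

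(c) By Theorem 1 and Corollary 1, the time average of $\E\Delta_t$ is $O(Nu)$ for large $n$. The shares are equal, and direct calculation gives
\[
\Delta_t=\int_0^{\rho N}\frac{m_tb_t\,(N-g_t-b_t)\,d\tau}{(g_t+\tau)(g_t+b_t+\tau)(N+\tau)}\ \gtrsim\ \frac{m_tb_t\,|B_t\setminus S_t|}{N^2}.
\]
By the Chernoff bound and $N\ge c\ln(1/u)$, we have $m_t\gtrsim N$ except with probability at most $u$. So the time average of $\E[b_t|B_t\setminus S_t|]$ is $O(N^2u)$.

It remains to show $b\gtrsim\sqrt u$. By (A2), $\ell_t\gtrsim|G_t\setminus S_t|$. Since $\bar\ell^*\lesssim N\sqrt u$, this gives $y\le c_1\sqrt u$ for some constant $c_1$. Apply (\ref{price}) with $w'=1$ and with $h'$ chosen so that $(1-\pi)\sqrt{2h'}=2c_1h'$. Then $b\ge c_1h'\sqrt u-O(u+1/n)$, as required.
\end{IEEEproof}

Part (c) says that a typical transmission on a bad channel occurs in a slot where all but $O(N\sqrt u)$ of the bad channels are powered. Bursts of this kind are thus forced on every near-optimal policy, although the channels are independent and their statistics do not vary in time.

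Parts (a) and (b) measure the value of adapting the number of channels. As $N\to\infty$ and then $u\to0$, the ratio $\bar\ell_{\rm fix}/\bar\ell^*$ is asymptotically at least $\sqrt{(1-\pi)\kappa/\bar K}$. This exceeds 1 for all $\pi$ and $\rho$, because $R$ is strictly convex. For $\rho=\pi$, where the informed transmitter operates at about 0 dB on each good channel, it equals
\[
\sqrt{\frac{1-\pi}{2\pi\ln(2/(1+\pi))}} .
\]
This is about $2.74$ at $\pi=0.1$, and it tends to infinity as $\pi\to0$.

\section{Conclusion}
Under (A1)--(A3), equal-split power allocation over slowly varying Gilbert-Elliott channels reduces to deterministic joint replenishment, with an error per channel that does not grow with the number of channels. For identical channels, it is optimal to leading order to bet on the acknowledged channels and use the whole band at the times given by (\ref{T}). For non-identical channels, the clock policy is within 2.1\% of the minimum loss to leading order. Channel-dependent rate tables, noisy feedback, and the exact optimum at a fixed fading rate are not covered by these results.

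\end{document}
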